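# FACTORIAL ALGEBRAS OF BOUNDED POLYNOMIALS AND THE UNDECIDABILITY OF THE MORI DREAM PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomials bounded on a semi-algebraic set $K$ can all be moved to a compact set by one polynomial change of variables exactly when they form a finitely generated algebra $B(K)$. We prove that this is undecidable even when $B(K)$ is known to be factorial and of maximal transcendence degree, and $K$ is given by one inequality in a fixed (large) number of variables. Our algebras are Cox rings. Hence no algorithm decides whether a normal $\mathbb Q$-factorial rational projective variety of Picard number two is a Mori dream space. The main tool is the double locus of a generic projection, which transfers finite generation from section rings to such Cox rings.

## 1. Introduction

Lasserre's hierarchy [14] solves polynomial optimization problems on compact sets. Du and Ho [6] apply it to certain unbounded sets $K=[F\le r]$ by a change of variables. In their setting, the algebra $B(K)$ of polynomials bounded on $K$ is the algebra $\mathcal A(C)$ of a unimodular cone $C$. The generators of this algebra define a map $\Phi$ with bounded image, and every bounded objective is a polynomial in $\Phi$. For a general $K$, such a map exists if and only if $B(K)$ is finitely generated.

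Finite generation is known for nondegenerate sets [10], for sets with a compatible toric completion [20], and for regular sets in the plane [19]. It can fail in three variables [13], [18]. So one would like a test for it. Derksen and Kemper [5] asked for such a test for rings of invariants.

For a full-dimensional cone $C$, unimodularity means that $\mathcal A(C)$ is factorial. Factoriality is therefore the form of the hypothesis of [6] that makes sense for every $K$. It is also the typical property of Cox rings, whose finite generation defines the Mori dream spaces of Hu and Keel [11].

In this paper we show that no test exists even in the factorial case. Theorem 5.1 says that, in a suitable fixed dimension and for data over $\mathbb Q$, each of the following is undecidable:

- whether $B([f\le1])$ is finitely generated, given that it is factorial with fraction field $\mathbb R(X)$;
- whether a normal $\mathbb Q$-factorial blow-up of projective space, of Picard number two, is a Mori dream space;
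- whether the symbolic Rees algebra of a homogeneous prime ideal of height two in a polynomial ring is finitely generated.

Picard number two and height two are the smallest possible values. Our blow-ups need not be smooth, and we do not estimate the dimension. That symbolic Rees algebras of primes in polynomial rings can fail to be finitely generated is due to Roberts [21].

The step that produces factoriality is Theorem 2.1. Section rings usually involve only part of the Picard group, and then they need not be factorial. Adding the missing classes can destroy finite generation. We instead realize the variety as a divisor in a space to which the missing classes do not extend. Cutkosky's curves on quartic surfaces [4] are a precedent, and we use Grauert's analysis of formal neighbourhoods [9].

The section rings come from involutions modelled on those of Cantat–Oguiso [1] and Yáñez [22], together with Cutkosky's projective bundle construction [3]. Their degrees fill a slice of the imaginary cone of a Coxeter group (see [8]). We describe the limit set by pairs of points on a line, as in Mess [17], and encode a computation in it. For self-affine sets, encodings of this kind were given by Dube [7] and Jolivet–Kari [12].

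Section 2 constructs the factorial algebras. Section 3 relates finite generation to limit points, and Section 4 relates limit points to tag systems. Section 5 combines these results.

## 2. Factorial algebras of bounded polynomials

Varieties are defined over $\mathbb Q$ and geometrically irreducible. Polynomials and sections have real coefficients; finite generation does not depend on this choice. We use the following consequence of the Artin–Tate lemma and the finiteness of integral closure.

**(I)** *If $R\subset R'$ is an integral extension of real algebras inside a finitely generated field, then $R$ is finitely generated if and only if $R'$ is.*

For divisors $A,D$ on a smooth projective variety $V$, put
$$\mathcal R(V;A,D)=\bigoplus_{d\in\mathbb Z,\ k\ge0}H^0(V,dA+kD).$$
For a homogeneous prime $\mathfrak p\subset\mathbb R[y]$, let $\mathfrak p^{(k)}$ be its $k$-th symbolic power, with $\mathfrak p^{(k)}=\mathbb R[y]$ for $k\le0$. We use the same symbol for the ideal sheaf. Put
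$$\mathcal S(\mathfrak p)=\bigoplus_{k\in\mathbb Z}\mathfrak p^{(k)}T^k\subset\mathbb R[y][T^{\pm1}].$$

**Theorem 2.1.** *Let $V$ be a smooth projective variety of dimension $\nu\ge2$ with a real point. Let $A$ be an ample divisor and $D$ any divisor on $V$. One can compute a homogeneous, absolutely prime ideal $\mathfrak p$ of height two in $y_0,\dots,y_{\nu+1}$ and a polynomial $f$ in $\nu+3$ variables $X$ with $f(0)=0$, both over $\mathbb Q$, such that:*

1. *the blow-up $Y$ of $\mathbb P^{\nu+1}$ along $\mathfrak p^{(2)}$ is normal and $\mathbb Q$-factorial, has Picard number two, and has Cox ring $\mathcal S(\mathfrak p)$;*
2. *$B([f\le1])\cong\mathcal S(\mathfrak p)$, and $B([f\le1])$ is factorial with fraction field $\mathbb R(X)$;*
3. *$\mathcal S(\mathfrak p)$ is finitely generated if and only if $\mathcal R(V;A,D)$ is.*

We prove four lemmas first. Write $H$ for the hyperplane class of $\mathbb P^{\nu+1}$.

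### 2.1. The double locus

**Lemma 2.1.** *One can compute a smooth projective variety $S$, a prime divisor $\Delta\subset S$, and a finite morphism $\pi:S\to\mathbb P^{\nu+1}$, birational onto a hypersurface $\{G=0\}$ of degree $e$, with the following properties. Put $L=\pi^*H$ and $N=2\Delta-eL$.*

*(a) $\mathcal R(S;L,-\Delta)$ is finitely generated if and only if $\mathcal R(V;A,D)$ is.*

*(b) The conductor of $\pi$ is $\pi_*\mathcal O_S(-\Delta)$, and $G$ has order exactly two along $\pi(\Delta)$. The real points of $\Delta$ are Zariski dense in it.*

*(c) $N$ is ample, and $H^1(S,iN)=H^1(S,T_S(iN))=0$ for all $i\ge1$.*

*Proof.* Choose $c$ so that $D+cA-K_V$ is very ample. Take a section of twice this class that has smooth zero locus and is positive at some real point. Its square root defines a smooth double cover $\mu:S\to V$ with a real point, and $K_S=\mu^*(D+cA)$. Put $L=\lambda\mu^*A$ with $\lambda$ large. By (I), $\mathcal R(S;L,K_S)$ is finitely generated if and only if $\mathcal R(V;A,D)$ is.

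Embed $S$ by $|L|$, and let $\pi$ be the projection from a general centre of codimension $\nu+2$. It is finite and birational onto a hypersurface of degree $e=L^\nu$. Outside a subset of codimension two, this hypersurface has only transversal double points [16]. By duality for finite morphisms, the conductor is $\pi_*\mathcal O_S(-\Delta)$ for a reduced divisor
$$\Delta\sim(e-\nu-2)L-K_S.$$
This divisor is ample, hence nonzero, and (a) follows.

Let $J$ be the variety of triples $(x,x',p)$, where $x\ne x'$ lie in $S$ and $p$ lies on their secant line. It is irreducible of dimension $2\nu+1$. Any four points of $S$ are linearly independent, so the map $(x,x',p)\mapsto p$ is generically finite. Since $\nu+2<2\nu+1$, the preimage of the centre in $J$ is irreducible by Bertini's theorem [15, Theorem 3.3.1]. It dominates $\Delta$, so $\Delta$ is irreducible.

Choose a real point of $J$ at which the map is an immersion, and a real centre transversal to the map at that point. For every nearby real centre, the preimage in $J$ has a smooth real point. Taking our general rational centre among these gives (b).

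Finally, $N\sim(e-2\nu-4)L-2K_S$. By Fujita's vanishing theorem [15, Theorem 1.4.35], for large $\lambda$ the divisor $N$ is very ample and
$$H^q\big(S,(\mathcal O_S\oplus T_S)(iN)\big)=0\qquad(1\le q,i\le\nu).$$
These finitely many conditions imply (c), by Castelnuovo–Mumford regularity. All the conditions imposed on our choices are decidable, so suitable rational choices can be found by enumeration. □

From now on $\mathfrak p$ is the ideal of $\pi(\Delta)$.

**Lemma 2.2.** *Statement 1 of Theorem 2.1 holds. The blow-up $Y$ has exactly one exceptional prime divisor $E$, and $2E$ is Cartier. The section $G$ of $eH-2E$ defines a divisor isomorphic to $S$, with conormal bundle $N$.*

*Proof.* For $k\ge1$, pull-back gives an exact sequence of sheaves
$$0\longrightarrow\mathfrak p^{(k-2)}(-e)\xrightarrow{\ G\ }\mathfrak p^{(k)}\longrightarrow\pi_*\mathcal O_S(-k\Delta)\longrightarrow0.\tag{1}$$
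Indeed, an element of $\mathfrak p^{(k)}$ pulls back to a function of order at least $k$ along $\Delta$. The kernel is as stated because $G$ has order two. The ideal $\mathfrak p$ maps onto the conductor, so already $\mathfrak p^k$ maps onto $\pi_*\mathcal O_S(-k\Delta)$.

Thus $\mathfrak p^{(k)}=\mathfrak p^k+G\mathfrak p^{(k-2)}$ as sheaves. By induction, $\mathfrak p^{(2k)}=(\mathfrak p^{(2)})^k$ as sheaves. Hence $Y$ is the relative Proj of $\bigoplus_{k\ge0}\mathfrak p^{(k)}$, and it is normal. The preimage of $\pi(\Delta)$ is supported on the Proj of $\bigoplus\mathfrak p^{(k)}/\mathfrak p^{(k+1)}$. This is a sheaf of domains, so the preimage is a prime divisor $E$.

Over the generic point of $\pi(\Delta)$, the variety $Y$ is the ordinary blow-up. Therefore $\mathfrak p^{(2)}\mathcal O_Y=\mathcal O_Y(-2E)$ and
$$\operatorname{Cl}(Y)=\mathbb ZH\oplus\mathbb ZE,\qquad H^0(Y,dH-kE)=\mathfrak p^{(k)}_d.$$
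By (1), the zero scheme of $G$ in $Y$ is the Proj of an algebra whose positive part is $\bigoplus_{k\ge1}\pi_*\mathcal O_S(-2k\Delta)$. This scheme is $S$, and $2E$ restricts to $2\Delta$ on it. □

We identify $S$ with this smooth Cartier divisor of $Y$.

**Lemma 2.3.** *Let $k\ge1$ and $0\ne\sigma\in H^0(S,dL-k\Delta)$. Then some power $\sigma^l$ is the pull-back of a form in $\mathfrak p^{(lk)}_{ld}$.*

*Proof.* We have $(d-ek/2)L=(dL-k\Delta)+(k/2)N$, which is an effective class plus an ample class. Hence $d>ek/2$. For a small rational $\beta\in(0,k/2)$, put
$$a=l(d-ek/2+e\beta),\qquad b=l\beta,\qquad j=l(k/2-\beta).$$
Since $-2E$ is relatively ample, $aH-2bE$ is ample when $\beta$ is small. Take $l$ large and divisible, so that $a,b,j$ are integers and $H^1(Y,aH-2bE)=0$. Put $M=l(dH-kE)$. Then $M\sim aH-2bE+jS$, so every section of $M$ on the scheme $jS$ extends to $Y$.

It remains to extend $\sigma^l$ from $S$ to $jS$. The obstruction to extending a retraction $iS\to S$ to $(i+1)S$ lies in $H^1(S,T_S(iN))=0$. So there is a retraction $\rho:jS\to S$. Also $\operatorname{Pic}((i+1)S)\to\operatorname{Pic}(iS)$ is injective, because $H^1(S,iN)=0$. Hence $M|_{jS}\cong\rho^*(M|_S)$, and $\rho^*\sigma^l$ gives the extension. □

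### 2.2. The semi-algebraic set

Choose coordinates so that $o=(1:0:\dots:0)$ is not on $\pi(\Delta)$. Let $\Theta(y_1,\dots,y_{\nu+1})$ be the irreducible equation of the cone over $\pi(\Delta)$ with vertex $o$. For $\tau\in\mathbb R$ and $s\in\mathbb R^\nu$, put
$$\psi(\tau,s)=\big(1,\ \tau\Theta(1,s),\ \tau\Theta(1,s)\,s\big).$$
This defines a birational morphism $\mathbb A^{\nu+1}\to\mathbb P^{\nu+1}$. It misses $\pi(\Delta)$ and is an isomorphism over $\{y_0y_1\Theta\ne0\}$.

Let $h_1,\dots,h_q$ be forms of one degree $\delta$ generating the sheaf $\mathfrak p^{(2)}$. The polynomials $P_1=\|\psi\|^2$ and $P_2=\sum h_i(\psi)^2$ are positive on $\mathbb R^{\nu+1}$. With $X=(\tau,s,t_1,t_2)$, define
$$f=1+\frac{t_1^4P_1^2P_2^2+t_2^4P_1^{2\delta}-P_1^\delta P_2}{P_2(0)}.$$
Then $f(0)=0$, and
$$[f\le1]=\big\{t_1^4P_2P_1^{2-\delta}+t_2^4P_1^\delta/P_2\le1\big\}.\tag{2}$$

**Lemma 2.4.** *The map $hT^k\mapsto h(\psi)\,t_1^dt_2^{d-k}$, for $h\in\mathfrak p^{(k)}_d$, is an isomorphism of $\mathcal S(\mathfrak p)$ onto $B([f\le1])$.*

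*Proof.* A nonzero $h\in\mathfrak p_d^{(k)}$ has $k\le d$, so the map is an injective homomorphism into $\mathbb R[X]$.

Write a polynomial as $g=\sum g_{d,k}(\tau,s)\,t_1^dt_2^{d-k}$. Rescale $t_1,t_2$ so that the fibres of (2) become $\{t_1^4+t_2^4\le1\}$. All norms on polynomials of bounded degree are equivalent. Hence $g$ is bounded on $[f\le1]$ if and only if every function
$$g_{d,k}^4\big/\big(P_1^{2d-\delta k}P_2^k\big)\tag{3}$$
is bounded on $\mathbb R^{\nu+1}$.

Let $h$ be the homogeneous rational function of degree $d$ with $h(\psi)=g_{d,k}$. Regard $h^2$ as a rational section of the line bundle
$$2dH-2kE=(2d-\delta k)H+k(\delta H-2E).$$
The generating sections $y_i$ of $H$ and $h_i$ of $\delta H-2E$ define a continuous metric on this bundle over the compact space $Y(\mathbb R)$. The function (3) is the squared norm of $h^2$. So it is bounded if $h\in\mathfrak p_d^{(k)}$.

Otherwise the section has a pole along $E$, or along the strict transform of $\{y_0=0\}$, $\{y_1=0\}$ or $\{\Theta=0\}$. Each of these divisors has Zariski dense real points, by Lemma 2.1(b). Near a general such point, (3) is unbounded. □

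*Proof of Theorem 2.1.* Statement 1 is Lemma 2.2. Give $\mathfrak p_d^{(k)}T^k$ the degree $2d-k$. This is a positive grading of $\mathcal S=\mathcal S(\mathfrak p)$. The element $T^{-1}$ is prime, since the quotient by it is $\bigoplus\mathfrak p^{(k)}/\mathfrak p^{(k+1)}$. Inverting it gives $\mathbb R[y][T^{\pm1}]$. By Nagata's criterion, $\mathcal S$ is factorial. Since $\psi$ is birational, Lemma 2.4 gives statement 2.

By the graded Nakayama lemma, $\mathcal S$ is finitely generated if and only if $\overline{\mathcal S}=\mathcal S/(GT^2)$ is. Let $\overline{\mathcal S}_+$ be the part of $\overline{\mathcal S}$ with $k\ge0$. Together with $T^{-1}$ it generates $\overline{\mathcal S}$. Conversely, if $\overline{\mathcal S}$ is finitely generated, then so is $\overline{\mathcal S}_+$, by Gordan's lemma.

Pull-back embeds $\overline{\mathcal S}_+$ in $\mathcal R(S;L,-\Delta)$. This extension is integral, by Lemma 2.3 for $k\ge1$ and by finiteness of $\pi$ for $k=0$. Statement 3 now follows from (I) and Lemma 2.1(a). □

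## 3. Section rings with imaginary cone supports

Let $m\ge2$. Fix a symmetric bilinear form on $\mathbb R^m$ such that
$$\langle e_i,e_i\rangle=-2,\qquad \gamma_{ij}:=\langle e_i,e_j\rangle\in\{4,6,8,\dots\}\quad(i\ne j).\tag{4}$$
The reflections $s_i(b)=b+\langle b,e_i\rangle e_i$ generate an infinite group $W\subset GL_m(\mathbb Z)$ preserving the form. Put
$$C=\{b\in\mathbb R^m_{\ge0}\mid\langle b,e_i\rangle\ge0\ \text{for all } i\},\qquad Z=\bigcup_{w\in W}wC,$$
$$\Lambda=\{\zeta\in\overline Z\setminus\{0\}\mid\langle\zeta,\zeta\rangle=0\}.$$
The cone $C$ contains $e_i+e_j$ for $i\ne j$, and contains $(1,\dots,1)$ in its interior. Some integer point of $C$ therefore has an unbounded orbit. Normalizing this orbit and taking a limit shows that $\Lambda\ne\emptyset$.

**Proposition 3.1.** *Let $\ell$ be an integer linear form taking both signs on $C$. One can compute a triple $(V_\ell,A,D)$ as in Theorem 2.1, with $\dim V_\ell$ independent of $\ell$, such that $\mathcal R(V_\ell;A,D)$ is finitely generated if and only if $\ell$ has no zero on $\Lambda$.*

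Take the graph on $\{1,\dots,m\}$ with $\gamma_{ij}/2$ edges between $i$ and $j$, and let $d_i$ be the degree of the vertex $i$. Attach to each vertex a nonzero vector $x_i\in\mathbb A^{d_i+2}$ and a symmetric bilinear form $Q_i$ on that space. Attach to each edge $\epsilon$ from $i$ to $j$ a bilinear form $M_\epsilon$ on the two corresponding spaces. Let $U$ be the variety of all such data with
$$Q_i(x_i,x_i)=0,\qquad M_\epsilon(x_i,x_j)=0.$$
It is a vector bundle over $\prod(\mathbb A^{d_i+2}\setminus0)$. Projectivizing each $x_i$, $Q_i$ and $M_\epsilon$ gives a smooth rational projective variety $V$.

For $b\in\mathbb Z^m$, let $D_b$ be the divisor class on $V$ that has degree $\langle b,e_i\rangle$ in $x_i$, degree $b_i$ in $Q_i$, and degree $2(b_i+b_j)$ in each $M_\epsilon$ joining $i$ and $j$. Then $R_b=H^0(V,D_b)$ is the space of regular functions on $U$ of this multidegree. The class $D_b$ is globally generated for $b\in C$, and ample for $b$ in the interior of $C$.

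**Lemma 3.1.** *For each $i$, some automorphism of the ring $\mathcal O(U)$ maps $R_b$ onto $R_{s_ib}$ for every $b$.*

*Proof.* Write $x=x_i$ and $Q=Q_i$. The edges at $i$ give $d_i$ linear forms $M_\epsilon(\cdot,x_j)$ vanishing at $x$. Using the standard volume form, regard their exterior product as a bivector. It equals $x\wedge y$ for a vector $y$ that is unique modulo $x$, can locally be chosen regular on $U$, and is annihilated by the same linear forms. Put
$$x'=Q(y,y)\,x-2Q(x,y)\,y.$$
Since $Q(x,x)=0$, this vector does not change when $y$ is replaced by $y+cx$. So it is regular on $U$. Also $Q(x',x')=0$. Replacing $x$ by $x'$ therefore defines a morphism $\{x'\ne0\}\to U$.

This map is a birational involution. Indeed, $y'=x/(2Q(x,y))$ satisfies $x'\wedge y'=x\wedge y$, and substitution gives $x''=x$.

The locus $x'=0$ has codimension at least two. At such a point, either the $d_i$ linear forms are dependent, or they are independent and $Q(x,y)=Q(y,y)=0$. The forms vary freely in a space of dimension $d_i+1$, so the first condition has codimension two. The second consists of two independent linear conditions on $Q$.

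Since $U$ is smooth, the involution induces an automorphism of $\mathcal O(U)$. The vector $x'$ has degree $-1$ in $x_i$, degree $\gamma_{ij}$ in $x_j$, degree $1$ in $Q_i$, and degree $2$ in each $M_\epsilon$ at $i$. Thus $\deg x'=\deg x+D_{e_i}$. So the multidegree $D_b$ is sent to $D_b+\langle b,e_i\rangle D_{e_i}=D_{s_ib}$. □

**Lemma 3.2.** *For $b\in\mathbb Z^m$, we have $R_b\ne0$ if and only if $b\in Z$. The rational points of $Z$ are closed under addition. There is $\varepsilon>0$ such that*
$$\langle b,b'\rangle\ge\varepsilon\|b\|\,\|b'\|\qquad(b\in C,\ b'\in\overline Z).\tag{5}$$

*Proof.* If $b\in Z$, then $R_b\ne0$ by Lemma 3.1. Conversely, let $R_b\ne0$. Regular functions on $U$ have nonnegative degree in $Q_i$, so $b\ge0$. If some $\langle b,e_i\rangle$ is negative, replace $b$ by $s_ib$. This lowers the sum of the coordinates, so the process ends in $C$. The second claim follows because $\mathcal O(U)$ is a domain. We also obtain $\overline Z\subset\mathbb R^m_{\ge0}$.

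For $0\ne b\in C$ and $i\ne j$, condition (4) gives $\langle b,e_i+e_j\rangle>0$. So at most one of the numbers $\langle b,e_i\rangle$ vanishes. A nonzero $b'\in\overline Z$ is not a multiple of any $e_i$, since $s_ib'\ge0$. Hence $\langle b,b'\rangle=\sum b'_i\langle b,e_i\rangle>0$. Compactness gives (5). □

*Proof of Proposition 3.1.* Choose integer vectors $b^1,\dots,b^m$ that generate $\ker\ell$ as a convex cone. This hyperplane meets the interior of $C$. So there is an integer vector $b^0\in\ker\ell$ such that every $b^0+b^j$ lies in that interior. Put
$$V_\ell=\mathbb P\Big(\bigoplus_{j=1}^m\mathcal O_V(D_{b^j})\Big),\qquad D=\mathcal O(1),\qquad A=D+D_{b^0}.$$
Then $A$ is ample, and $\mathcal R(V_\ell;A,D)=\bigoplus_{p\in P}R_{\beta(p)}$, where
$$P=\Big\{(d,\kappa)\in\mathbb Z\times\mathbb N^m\ \Big|\ d\le\sum\kappa_j\Big\},\qquad\beta(d,\kappa)=db^0+\sum\kappa_jb^j.$$

Suppose that $\ell$ has no zero on $\Lambda$. Then $\langle b,b\rangle\ge\varepsilon'\|b\|^2$ on $\overline Z\cap\ker\ell$ for some $\varepsilon'>0$. Consider the $w\in W$ such that $wb\in\ker\ell$ for some unit vector $b\in C$. For these, $\|wb\|$ is uniformly bounded. For each integer vector $c\in C$, inequality (5) gives
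$$\varepsilon\|w^{-1}c\|\le\langle b,w^{-1}c\rangle=\langle wb,c\rangle.$$
Applying this to $m$ independent vectors $c$ leaves only finitely many such $w$.

Thus finitely many monoids $P_w=\{p\in P\mid\beta(p)\in wC\}$ contain all the degrees that occur. Each $P_w$ is finitely generated. By Lemma 3.1, its subalgebra is isomorphic to $\bigoplus_{p\in P_w}R_{w^{-1}\beta(p)}$. This is a quotient of the multi-section ring of finitely many globally generated divisors, so it is finitely generated by Zariski's lemma [11, Lemma 2.8]. Hence $\mathcal R(V_\ell;A,D)$ is finitely generated.

Conversely, suppose there are finitely many homogeneous generators. Let $\Sigma$ be the closed convex cone spanned by the images of their degrees under $\beta$. By Lemma 3.2, $\Sigma$ is spanned by points of $Z$ and contains every rational point of $Z\cap\ker\ell$. By (5) and $W$-invariance, any two nonzero points of $Z$ pair positively. So $\Sigma\cap\Lambda=\emptyset$.

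Assume that $\zeta\in\Lambda\cap\ker\ell$, and approximate $\zeta$ by rational points of $Z$. Fix two rational points of $C$ at which $\ell$ has opposite signs. Adding small multiples of them moves the approximating points into $Z\cap\ker\ell$. Therefore $\zeta\in\Sigma$, a contradiction. □

## 4. Limit points and tag systems

A *tag system* consists of a finite alphabet, a halting symbol $\#$, and a nonempty word $\Pi(\alpha)$ for each symbol $\alpha\ne\#$. A word beginning with $\#$ has halted. If it begins with $\alpha\ne\#$, one step deletes its first two symbols and appends $\Pi(\alpha)$. Call an input *admissible* if every word in its run has length at least two.

By Cocke and Minsky [2], there are a tag system and a computable sequence of admissible inputs for which halting is undecidable. We fix this system.

**Proposition 4.1.** *There is a form satisfying (4) with the following property. From an admissible input one can compute an integer linear form $\ell$, taking both signs on $C$, that has a zero on $\Lambda$ if and only if the run does not halt.*

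### 4.1. Forms defined by boxes

Matrices act on $\mathbb R\cup\{\infty\}$ by fractional linear maps. A *box system* consists of disjoint compact intervals $I_1<\dots<I_m$, disjoint compact intervals $J_1<\dots<J_m$, and integer matrices $g_1,\dots,g_m$ of determinant $-1$. We require that the $g_j$ be congruent to each other modulo 2, and that $g_j$ map the complement of $J_j$ onto the interior of $I_j$. Change the sign of $g_j$, if necessary, so that its lower left entry is positive.

For $2\times2$ matrices, put
$$\langle g,h\rangle=\operatorname{tr}(g\operatorname{adj}h),\qquad v(\xi,\eta)=\begin{pmatrix}\xi&-\xi\eta\\1&-\eta\end{pmatrix}.$$
Then $\langle g,g\rangle=2\det g$, and
$$\langle v(p,q),v(\xi,\eta)\rangle=(\xi-p)(\eta-q),\qquad\langle u,v(\xi,\eta)\rangle=(u_{21}\eta+u_{22})\big(\xi-u(\eta)\big).\tag{6}$$
Define the form on $\mathbb R^m$ by $\langle e_i,e_j\rangle=\langle g_i,g_j\rangle$.

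**Lemma 4.1.** *Each $g_j$ is a positive combination of matrices $v(\xi,\eta)$ with $(\xi,\eta)\in I_j\times J_j$. The form satisfies (4). For $\zeta\in\Lambda$, the matrix $\sum\zeta_jg_j$ is a positive multiple of some $v(\xi,\eta)$. The set $\mathcal L$ of these points $(\xi,\eta)$ is compact, lies in the union of the boxes $I_j\times J_j$, meets every box, and is invariant under*
$$r_j(\xi,\eta)=(g_j\eta,\ g_j^{-1}\xi).$$

*Proof.* Write $g_j(t)=p+1/(c^2(t-q))$ with $c>0$, and $J_j=[q-a,q+b]$. The endpoints of $I_j$ are $p-1/(c^2a)$ and $p+1/(c^2b)$. Comparing entries gives
$$g_j=\frac{cb}{a+b}\,v\Big(p+\frac1{c^2b},\,q-a\Big)+\frac{ca}{a+b}\,v\Big(p-\frac1{c^2a},\,q+b\Big).$$
By (6) and the ordering of the boxes, $\langle g_i,g_j\rangle>0$ for $i\ne j$. This number is even, because $g_i\equiv g_j$ modulo 2. It equals $-\operatorname{tr}(g_ig_j^{-1})$. The matrix $g_ig_j^{-1}$ maps $I_i$ into its interior, so it is hyperbolic. This proves (4).

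For $\zeta\in\Lambda$, the matrix $\sum\zeta_jg_j$ has determinant zero and a positive lower left entry. So it is a positive multiple of some $v(\xi,\eta)$. Compactness of $\mathcal L$ follows by normalizing $\|\zeta\|=1$.

Take $p$ and $q$ in corresponding components of $\mathbb R\setminus\bigcup I_j$ and $\mathbb R\setminus\bigcup J_j$. Then $v(p,q)$ pairs positively with every $g_j$, so $(\xi-p)(\eta-q)>0$. As this holds for all such $p,q$, the point $(\xi,\eta)$ lies in a box.

Finally, $h+\langle h,g_j\rangle g_j=g_j(\operatorname{adj}h)g_j$ for every matrix $h$. The matrix $v(\xi,\eta)$ has image $\xi$ and kernel $\eta$. Hence $s_j$ acts on $\mathcal L$ as $r_j$. The map $r_j$ sends all other boxes into the $j$-th box, so every box meets $\mathcal L$. □

### 4.2. The box system of a tag system

Put $\iota_n=\begin{pmatrix}n&1-n^2\\1&-n\end{pmatrix}$. This involution acts by $t\mapsto n+1/(t-n)$, so it exchanges the inside and the outside of $[n-1,n+1]$.

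Take letters $c,d,y,z$, and two letters $a_\alpha,\bar a_\alpha$ for each tag symbol $\alpha$. Give the letters $x$ distinct numbers $n_x\in\{8,12,16,\dots\}$, with $n_c$ the smallest and $n_d$ the largest. Put $\iota_x=\iota_{n_x}$ and $O_x=[n_x-1,n_x+1]$. Identify $x$ with the matrix $\iota_x\iota_0\iota_4\iota_x\in SL_2(\mathbb Z)$, and set
$$[x]=\iota_x[-1,1],\qquad[x^{-1}]=\iota_x[3,5].$$
Both intervals lie in $O_x$, and $x^{\pm1}$ maps the complement of $[x^{\mp1}]$ into $[x^{\pm1}]$. Since $x$ preserves the cyclic order,
$$[x^{-1}]<[x],\qquad x[x]<x(\mathbb R\setminus O_x).\tag{7}$$

For a reduced word $w=w'x^{\pm1}$, put $[w]=w'[x^{\pm1}]$. This interval is contained in the interval of each nonempty prefix of $w$. Its length tends to zero as $w$ grows, because each of our involutions contracts the intervals of the others by a factor of at least nine.

Define $\operatorname{code}(\alpha)=a_\alpha\bar a_\alpha^{-1}z$, extend this to words, and put $W_\alpha=\operatorname{code}(\Pi(\alpha))$.

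Consider the labelled graph with four vertices, named $1,z,y,zy$, and the following edges:

- $y$-edges from $1$ to $y$ and from $z$ to $zy$;
- $z$-edges from $1$ to $z$ and from $z$ to $1$;
- at $1$ and at $z$, a loop for each letter other than $y,z$, except that the loop $a_\#$ at $1$ is omitted;
- at $y$ and at $zy$, a loop for each letter other than $y$.

Its cycles are the loops and the cycle $z^2$. To the loop $x$ at the vertex $P$, attach the pair of intervals $P[x^{-1}]<P[x]$, which lies in $PO_x$. To $z^2$, attach the pair $[z^{-1}]<z[z]$.

These pairs have disjoint convex hulls. Indeed, the intervals $O_x$ for $x\ne y,z$ and $yO_x$ for $x\ne y$ are disjoint and miss $O_z$. By (7), their images under $z$ lie in $[z]$, to the right of $z[z]$. Number the cycles $k=1,2,\dots$ from right to left according to their pairs.

For the $k$-th cycle, choose a word $Q$ and a letter $x'$ as follows:

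| Cycle | $Q$ | $x'$ |
|---|---|---|
| loop $a_\alpha$ at $1$ | $c^kW_\alpha$ | $y$ |
| loop $\bar a_\alpha$ at $1$ | $c^k$ | $y$ |
| any other cycle | $c^k$ | $d$ |

Attach to it the second pair $Q[x'^{-1}]<Q[x']$. This pair lies in $c^kO^*$, where $O^*$ is the convex hull of the $O_x$ with $x\ne c$. By (7), $cO^*>c^2O^*>\cdots$. So the second pairs occur in the same order as the first pairs, and they all lie in $[c]$.

Use the first pairs as the $I_j$ and the second pairs as the $J_j$. For the right and left boxes of a loop, take the matrices
$$g=P\iota_x\iota_0\iota_{x'}Q^{-1},\qquad h=P\iota_x\iota_4\iota_{x'}Q^{-1}.$$
For $z^2$, take $g=z\iota_z\iota_0\iota_dQ^{-1}$ and $h=\iota_z\iota_4\iota_dQ^{-1}$. All of these are products of an odd number of our involutions, which are congruent to each other modulo 2. So we have a box system.

The two reflections of a cycle compose to $(\xi,\eta)\mapsto(gh^{-1}\xi,\ g^{-1}h\eta)$. The pair $(gh^{-1},g^{-1}h)$ equals $(PxP^{-1},Qx'Q^{-1})$ for a loop, and $(z^2,Qd^2Q^{-1})$ for $z^2$. Call its second member the *output* of the loop, or of the $z$-edge from $z$ to $1$, respectively. The remaining three edges have empty output. An edge crossed backwards has the inverse label and the inverse output.

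For a closed path at $1$ with label $w$, let $\phi(w)$ be the concatenation of its outputs. Lemma 4.1 gives
$$(\xi,\eta)\in\mathcal L\iff(w\xi,\ \phi(w)\eta)\in\mathcal L.\tag{8}$$

*Proof of Proposition 4.1.* Let $u$ be the code of the input, and put $\ell(e_j)=\langle u,g_j\rangle$. The map $u$ sends $[c]$ into $[u]$, which lies between $O_c$ and $O_d$. In particular, $u$ has no pole on $[c]$. By (6) and Lemma 4.1, $\ell(e_j)$ has one sign for the two boxes of the loop $c$ at $1$, and the opposite sign for those of the loop $d$ at $1$. Since $e_i+e_j\in C$, the form $\ell$ takes both signs on $C$. Also by (6), $\ell$ has a zero on $\Lambda$ if and only if
$$\xi=u\eta\quad\text{for some }(\xi,\eta)\in\mathcal L.\tag{9}$$

Let $\alpha_0\alpha_1\cdots$ be the input followed by all the appended words. Step $n$ reads $\alpha_{2n}$. As long as $\alpha_0,\alpha_2,\dots,\alpha_{2n-2}$ differ from $\#$, the word
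$$t_n=u\prod_{i=0}^{n-1}W_{\alpha_{2i}}\,\big(yW_{\alpha_{2i}}^{-1}y^{-1}\big)$$
is defined and reduced. Outside the parentheses it spells the code of a prefix of $\alpha_0\alpha_1\cdots$. By admissibility, this prefix includes $\alpha_{2n}$.

Let $w^\flat$ denote a word $w$ with all letters $c^{\pm1},d^{\pm1}$ deleted. If $w^\flat$ is reduced, then reducing $w$ cancels only letters $c^{\pm1},d^{\pm1}$.

We construct reduced words $w_n$ with $w_n^\flat=t_n$, starting from $w_0=u$. Read $w_n$ in the graph from the vertex $1$. The letters $c,d$ are loops everywhere. Each parenthesis is read at $y$ or $zy$, and returns to the vertex it came from. Hence the code of $\alpha_i$, for $i\le2n$, is entered at $1$ when $i$ is even and at $z$ when $i$ is odd.

Suppose that $\alpha=\alpha_{2n}\ne\#$, and write $\bar a=\bar a_\alpha$. Let $v_n$ be the part of $w_n$ before the letter $\bar a^{-1}$ in the code of $\alpha_{2n}$. It labels a closed path at $1$. Let $k$ be the number of the loop $\bar a$ at $1$, and let $w_{n+1}$ be the reduction of
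$$u\,\phi(v_n)\,c^ky^{-1}.\tag{10}$$
By the table, deleting $c^{\pm1},d^{\pm1}$ from (10) gives $t_{n+1}$. So $w_{n+1}^\flat=t_{n+1}$, and the final letter $y^{-1}$ is not cancelled. We claim that
$$(\xi,\eta)\in\mathcal L,\quad\xi\in[v_n\bar a^{-1}]\quad\Longrightarrow\quad u\eta\in[w_{n+1}].\tag{11}$$
Indeed, $(v_n^{-1}\xi,\phi(v_n)^{-1}\eta)$ lies in $\mathcal L$ by (8), and its first coordinate lies in $[\bar a^{-1}]$. So it lies in the box $[\bar a^{-1}]\times c^k[y^{-1}]$, which gives (11). This box meets $\mathcal L$, so by (8) there are points satisfying the hypothesis of (11).

*Case 1: the run halts.* Let $n$ be the first index with $\alpha_{2n}=\#$, and suppose that (9) holds. Since $\eta\in[c]$, we have $\xi\in[u]=[w_0]$. Repeated use of (11) gives $\xi\in[w_n]$. The part of $w_n$ before the code of $\alpha_{2n}$ labels a closed path at $1$. By (8), some point of $\mathcal L$ therefore has its first coordinate in $[a_\#]$. But this interval meets no $I_j$, because its loop was omitted. So (9) fails.

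*Case 2: the run does not halt.* The word $w_0$ is a prefix of $w_1$. If $w_{n-1}$ is a prefix of $w_n$, then the word (10) for $n$ begins with the word (10) for $n-1$. The last letter of the latter is not cancelled, so $w_n$ is a prefix of $w_{n+1}$.

For each $n$, choose $(\xi_n,\eta_n)$ satisfying the hypothesis of (11). Both $\xi_n$ and $u\eta_n$ lie in $[v_n\bar a_{\alpha_{2n}}^{-1}]$, and the lengths of these intervals tend to zero. A limit point of $(\xi_n,\eta_n)$ satisfies (9). □

## 5. Polynomial optimization

**Theorem 5.1.** *There is an integer $n$ such that each of the following problems, with data over $\mathbb Q$, is undecidable.*

1. *Given $f$ in $n$ variables with $f(0)=0$, such that $B([f\le1])$ is factorial with fraction field $\mathbb R(X)$, decide whether $B([f\le1])$ is finitely generated.*
2. *Given a normal $\mathbb Q$-factorial blow-up of $\mathbb P^{n-2}$ of Picard number two, decide whether it is a Mori dream space.*
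3. *Given a homogeneous, absolutely prime ideal $\mathfrak p$ of height two in $n-1$ variables, decide whether $\bigoplus_{k\ge0}\mathfrak p^{(k)}T^k$ is finitely generated.*

*Proof.* Start with an admissible input of the fixed tag system.

*Step 1.* Compute $\ell$ by Proposition 4.1. The run halts if and only if $\ell$ has no zero on $\Lambda$.

*Step 2.* Compute $(V_\ell,A,D)$ by Proposition 3.1. The run halts if and only if $\mathcal R(V_\ell;A,D)$ is finitely generated. The number $n=\dim V_\ell+3$ does not depend on the input.

*Step 3.* Compute $\mathfrak p$, $Y$ and $f$ by Theorem 2.1. The run halts if and only if
$$B([f\le1])\cong\mathcal S(\mathfrak p)=\operatorname{Cox}(Y)$$
is finitely generated.

This proves statement 1. Statement 2 follows from [11, Proposition 2.9]. Statement 3 follows because $\mathcal S(\mathfrak p)$ is finitely generated exactly when its part with $k\ge0$ is. □

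**Corollary 5.1.** *For the sets $K=[f\le1]$ in Theorem 5.1, no algorithm decides whether there is a polynomial map $\Phi$, into a space of any dimension, such that $\Phi(K)$ is bounded and every polynomial bounded on $K$ is a polynomial in $\Phi$.*

*Proof.* The two conditions say that the components of $\Phi$ generate $B(K)$. □

By (2), the sets constructed in the proof are all homeomorphic to the product of $\mathbb R^{n-2}$ with a closed disc, and each is the closure of its interior.
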